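\documentclass[pra,onecolumn,notitlepage,longbibliography]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\omv}{\boldsymbol{\omega}}
\newcommand{\hv}{\boldsymbol{h}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\ev}{\boldsymbol{e}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Optimal Order of Simultaneously Vanishing Derivatives\\ in Quantum Neural Networks with Barren Plateaus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum neural network on $n$ qubits has a Barren Plateau (BP) when its gradient at a random point is exponentially small in $n$. Cerezo and Coles proved that any fixed partial derivative of order $\OC(\log n)$ is then exponentially small as well. An optimizer, however, can decide which derivative to measure after seeing its parameters, so one would like to control all derivatives at once. For a general circuit of polynomial size, a union bound does this only up to order $n/\log n$. Here we prove that, in any BP with polynomially many parameters and a polynomially bounded cost, all partial derivatives up to order $\Theta(n/\log\log n)$ are simultaneously exponentially small, except with exponentially small probability. For $m\gg n$ parameters the order is $\Theta(n/\log\log(m/n))$, and an explicit circuit shows that our threshold is optimal up to a factor of two. We also determine how far a BP is guaranteed to extend: the cost is flat on the whole one-norm ball of radius $\Theta(n/\log\log n)$ around a random point, and this scaling is again optimal. The proofs rest on a maximal inequality for trigonometric polynomials in many variables, which we obtain by a mass transport argument.
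\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms and Quantum Neural Networks (QNNs) encode a task in a cost function $C(\thv)$, which is measured on a quantum computer and minimized over the angles $\thv$ of a circuit~\cite{vqa}. For many circuits the gradient of $C$ at a random initial point is exponentially small in the number of qubits $n$. This is the barren plateau phenomenon~\cite{mcclean}, and its known causes are reviewed in Ref.~\cite{review}.

Huembeli and Dauphin~\cite{huembeli} suggested that curvature information might help an optimizer leave a barren plateau. In response, Cerezo and Coles~\cite{cc} proved that every fixed partial derivative $D^{i,\av}C$ of order $|\av|+1$ obeys
\begin{equation}\label{eq:cc}
\Pr\left(|D^{i,\av}C(\thv)|\geq c\right)\leq \frac{2^{|\av|}\Var_{\thv}[\partial_i C]}{c^2}\,,
\end{equation}
and they concluded that it vanishes exponentially when $|\av|\in\OC(\log n)$. Later work established concentration for cost differences along fixed displacements~\cite{gradfree,gorges}, for the cost on certain patches of the landscape~\cite{patches}, and for measurement statistics~\cite{pitfalls}. Huang and Wang~\cite{huang} recently bounded the variance of any fixed linear combination of shifted costs, and they controlled the whole Hessian by summing over its entries.

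In Eq.~\eqref{eq:cc} the indices $\av$ must be chosen before $\thv$ is drawn. An optimizer is not restricted in this way, as it knows both the circuit and $\thv$ and may use them to select a derivative. Nor is it restricted to logarithmic order. The shift expansion of Ref.~\cite{cc} has weights of total magnitude one, so a derivative of any order can be estimated to a given additive error by sampling shifts at random. It is therefore natural to ask up to which order a barren plateau forces \emph{all} derivatives at a random point to be exponentially small. To our knowledge, the best answer that follows from earlier work is a union bound. For $m\gg n$ parameters it reaches order $n/\log(m/n)$.

In this work we show that the answer is
\begin{equation}
\Theta\left(\frac{n}{\log\log(m/n)}\right),
\end{equation}
which is $\Theta(n/\log\log n)$ for the class of polynomial-size circuits. We first record what second moments alone give (Proposition~\ref{prop:single}). Our main result then bounds the largest of all derivatives up to order $k$ at a price $(\log m)^{\OC(k)}$, although there are $\binom{m+k}{k}$ of them (Proposition~\ref{prop:main} and Corollary~\ref{cor:main}). Finally, we construct a circuit whose derivatives stop being exponentially small at twice our threshold (Proposition~\ref{prop:example} and Corollary~\ref{cor:sharp}).

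As a consequence we obtain a geometric statement about barren plateaus (Corollary~\ref{cor:ball}). With high probability over the initial point, the cost is essentially constant on an entire one-norm ball of radius $\Theta(n/\log\log n)$. This covers displacements chosen with complete knowledge of the landscape.

\section{Preliminaries}

We begin by fixing the class of cost functions, recalling two classical inequalities, and defining barren plateaus. Logarithms are natural unless a base is shown.

\subsection{Cost function}

As in Ref.~\cite{cc}, we take input states $\rho_r$ and observables $O_r$ on $n$ qubits and set
\begin{equation}\label{eq:cost}
C(\thv)=\sum_{r=1}^N\Tr\left[O_rV(\thv)\rho_rV^\dagger(\thv)\right],\qquad \thv\in\mathbb{R}^m\,.
\end{equation}
Each angle $\theta_i$ enters $V(\thv)$ through at most $q$ gates $e^{-\mathrm{i}\theta_i\sigma/2}$, where $\sigma$ is Hermitian with eigenvalues $\pm1$. The setting of Ref.~\cite{cc} is $q=1$. We fix a number $B\geq1$ with $|C|\leq B$, for instance $B=\max\{1,\sum_r\|O_r\|\}$.

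Let $\TC_q$ be the space of real functions of the form
\begin{equation}\label{eq:fourier}
f(\thv)=\sum_{\omv\in\{-q,\dots,q\}^m}\widehat f_{\omv}\,e^{\mathrm{i}\omv\cdot\thv}\,.
\end{equation}
This space is closed under differentiation. Expanding each gate in the eigenprojectors of its generator shows that $C\in\TC_q$~\cite{schuld}, and this remains true if $\thv$-independent noise channels act between the gates. Our upper bounds use nothing else about the circuit.

For a tuple of indices $\av=(\alpha_1,\dots,\alpha_{|\av|})$, possibly empty and with repetitions allowed, we write $D^{\av}=\partial_{\alpha_1}\cdots\partial_{\alpha_{|\av|}}$ and $D^{i,\av}=\partial_iD^{\av}$.

\subsection{Inequalities for trigonometric polynomials}

Let $g$ be a real trigonometric polynomial of one variable with degree at most $q$. Bernstein's inequality states that $\max|g'|\leq q\max|g|$~\cite{be}. Applying it one variable at a time, we find for $f\in\TC_q$ and $\hv\in\mathbb{R}^m$ that
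\begin{equation}\label{eq:bernstein}
|D^{\av}f|\leq q^{|\av|}\max|f|\,,\qquad
\left|\frac{d^J}{dt^J}f(\thv+t\hv)\right|\leq (q\|\hv\|_1)^J\max|f|\,,
\end{equation}
where $\|\hv\|_1=\sum_i|h_i|$.

Videnskii's inequality~\cite{videnskii,be} is a local version. For $0<s<\pi$ with $4q^2>3\tan^2(s/2)+1$, it states that $\max_{[-s,s]}|g'|\leq 2q^2\cot(s/2)\max_{[-s,s]}|g|$. The condition holds for all $q\geq1$ when $s\leq1$, and hence
\begin{equation}\label{eq:videnskii}
\max_{[-s,s]}|g'|\leq\frac{4q^2}{s}\max_{[-s,s]}|g|\,,\qquad 0<s\leq1\,.
\end{equation}

\subsection{Barren plateaus}

The angles are drawn from the uniform probability measure $\mu$ on the torus $\mathbb{R}^m/2\pi\mathbb{Z}^m$, and $\langle\cdot\rangle$ denotes the corresponding average. Periodicity gives $\langle\partial_iC\rangle=0$. The cost has a barren plateau if there is a constant $b>1$ such that, for all $i$,
\begin{equation}\label{eq:bp}
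\Var_{\thv}[\partial_iC]=\langle(\partial_iC)^2\rangle\leq F(n)\,,\qquad F(n)\in\OC(b^{-n})\,.
\end{equation}
We make no assumption about the mechanism responsible for~\eqref{eq:bp}.

\section{Individual partial derivatives}

The following elementary estimate serves as our benchmark, and we do not claim it as new. Parseval's identity was applied to barren plateaus in Refs.~\cite{napp,okumura}, and the case $q=1$ also follows by applying the argument of Lemma~3.4 in Ref.~\cite{huang} to the shift expansion of Ref.~\cite{cc}.

\begin{proposition}\label{prop:single}
For a cost of the form~\eqref{eq:cost}, any fixed $i$ and $\av$, and any $c>0$,
\begin{equation}\label{eq:single}
\Pr\left(|D^{i,\av}C(\thv)|\geq c\right)\leq\frac{q^{2|\av|}\Var_{\thv}[\partial_iC]}{c^2}\,.
\end{equation}
\end{proposition}

\begin{proof}
The operator $D^{\av}$ multiplies each Fourier coefficient of $\partial_iC$ by a number of modulus at most $q^{|\av|}$. Parseval's identity gives $\langle(D^{i,\av}C)^2\rangle\leq q^{2|\av|}\langle(\partial_iC)^2\rangle$, and Markov's inequality completes the proof.
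\end{proof}

For $q=1$, a derivative fixed in advance is thus exponentially small whatever its order. Summing~\eqref{eq:single} over the distinct operators $D^{\av}$ with $|\av|\leq k$ yields
\begin{equation}\label{eq:union}
\Pr\Big(\max_{|\av|\leq k}|D^{i,\av}C(\thv)|\geq c\Big)\leq\binom{m+k}{k}\frac{q^{2k}F(n)}{c^2}\,.
\end{equation}
If $m\in\OC(n)$, this handles orders linear in $n$. If $m/n\to\infty$, however, the binomial coefficient exceeds $b^n$ once $k\geq n\log b/\log(m/n)$. In the Appendix we show that this limit is real when the angles are random multiples of $\pi/2$. No argument based only on second moments and invariance under parameter shifts can therefore go substantially further.

\section{Simultaneous partial derivatives}

To go beyond~\eqref{eq:union} we dominate all derivatives by a single function. Fix an odd integer $p\geq3$ and a real number $\lambda\geq1$, and define
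\begin{equation}\label{eq:params}
s=\frac{e^{-\lambda}}{4eq\lambda}\,,\qquad
\gamma=1+\frac{\log(10^4q^4p\lambda)}{\lambda}\,,\qquad
\Phi(\hv)=\frac{p}{p+1}\sum_{i=1}^m\left|\frac{h_i}{s}\right|^{1+1/p}.
\end{equation}
We will take $p$ logarithmic in the number of parameters, so that $\Phi$ is the usual strictly convex substitute for $\|\hv\|_1/s$. For $f\in\TC_q$, let
\begin{equation}\label{eq:maximal}
f^*(\thv)=\max_{\hv\in\mathbb{R}^m}|f(\thv+\hv)|\,e^{-\Phi(\hv)}\,.
\end{equation}
This is a variant of Peetre's maximal function~\cite{peetre}. It is continuous and periodic.

Suppose that $f^*$ is large on a sizable set, and move each point of that set in a straight line toward its maximizer in~\eqref{eq:maximal}. The full motion may compress volume enormously, but its first fraction $\tau\sim1/p$ compresses volume only mildly. If $\langle f^2\rangle$ is small, then $f$ must be small on the initial parts of most of these segments. Polynomial extrapolation then shows that $f$ is small at their endpoints, which is a contradiction. The following lemma makes this precise.

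\begin{lemma}\label{lem:max}
Let $f\in\TC_q$ satisfy $|f|\leq1$, and let $x>0$ satisfy $m\leq2^{p-1}x$. Then
\begin{equation}\label{eq:lemma}
\Pr\left(f^*(\thv)\geq e^{-x}\right)\leq3\langle f^2\rangle\,e^{2\gamma x}\,.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: The maximizers.}
Let $E=\{\thv:f^*(\thv)\geq e^{-x}\}$. Let $\Gamma$ be the set of points $\yv=\thv+\hv$ such that $\thv\in E$ and $\hv$ attains the maximum in~\eqref{eq:maximal}. Since $|f|\leq1$ and $\Phi\geq0$, any such pair satisfies
\begin{equation}\label{eq:contact}
|f(\yv)|\geq e^{-x}\,,\qquad\Phi(\hv)\leq x\,.
\end{equation}
These pairs form a closed set on which $\hv$ is bounded, so $\Gamma$ is closed. It is also periodic, and we may regard it as a compact subset of the torus.

On the open set $\{f\neq0\}\supset\Gamma$, define the smooth functions
\begin{equation}
u=\log|f|\,,\qquad\xi_i=s\,\partial_iu\,,\qquad h_i(\yv)=s\,\xi_i(\yv)^p\,,\qquad T_t(\yv)=\yv-(1-t)\hv(\yv)\,.
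\end{equation}
The function $\Phi$ is continuously differentiable, with $\partial_i\Phi(\hv)=s^{-1}(h_i/s)^{1/p}$, where the root is the real one. The first-order condition $\nabla u(\yv)=\nabla\Phi(\hv)$ at a maximizer therefore says that $\hv=\hv(\yv)$. Thus each $\yv\in\Gamma$ comes from the single point $\thv=T_0(\yv)$, we have $T_0(\Gamma)=E$, and $T_t(\yv)=\thv+t\hv$.

By~\eqref{eq:contact}, on $\Gamma$ we have $\sum_i\xi_i^{p+1}=\frac{p+1}{p}\Phi(\hv)\leq4x/3$. Treating separately the indices with $|\xi_i|\leq1/2$ and those with $|\xi_i|>1/2$, and using $m\leq2^{p-1}x$, we obtain
\begin{equation}\label{eq:sums}
\frac{\|\hv\|_1}{s}=\sum_i|\xi_i|^p\leq\frac{m}{2^p}+\frac{8x}{3}\leq4x\,,\qquad
\sum_i\xi_i^{p-1}\leq\frac{m}{2^{p-1}}+\frac{16x}{3}\leq7x\,.
\end{equation}
This is the only place where the number of parameters enters.

\emph{Step 2: The Jacobian.}
Let $W$ be the diagonal matrix with entries $W_{ii}=ps^2\xi_i^{p-1}\geq0$, and set $S=I-W^{1/2}(\nabla^2u)W^{1/2}$. The Jacobian matrix of $T_t$ is $I-(1-t)W\nabla^2u$. Since $\det(I-XY)=\det(I-YX)$, its determinant equals
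\begin{equation}\label{eq:jac}
\Delta_t=\det\left(tI+(1-t)S\right).
\end{equation}

Fix $\yv\in\Gamma$. We claim that $S$ is positive semidefinite at $\yv$. The rows and columns of $S$ with $\xi_i=0$ are those of the identity. In the remaining coordinates $\Phi$ is smooth near $\hv$, and its Hessian is diagonal with entries $1/W_{ii}$. The second-order condition for a maximum gives $\nabla^2u\preceq W^{-1}$ on these coordinates, which proves the claim.

Next we bound the diagonal entries
\begin{equation}
S_{ii}=1+p\,\xi_i^{p-1}\left(\xi_i^2-\frac{s^2\partial_i^2f(\yv)}{f(\yv)}\right).
\end{equation}
Let $\ev_i$ be the $i$th unit vector. For $|v|\leq s$ we have $s|\partial_i\Phi(\hv+v\ev_i)|\leq(|\xi_i|^p+1)^{1/p}\leq|\xi_i|+1$. The maximality of $\hv$ then implies
\begin{equation}
|f(\yv+v\ev_i)|\leq|f(\yv)|\,e^{\Phi(\hv+v\ev_i)-\Phi(\hv)}\leq|f(\yv)|\,e^{1+|\xi_i|}\,.
\end{equation}
Two applications of~\eqref{eq:videnskii} give $s^2|\partial_i^2f(\yv)|\leq16q^4e^{1+|\xi_i|}|f(\yv)|$. Since $\xi_i^2\leq e^{|\xi_i|}$ and $1+16e\leq45$, it follows that
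\begin{equation}
S_{ii}\leq1+\kappa_ie^{|\xi_i|}\,,\qquad\text{with}\quad\kappa_i=45q^4p\,\xi_i^{p-1}\,.
\end{equation}
If $|\xi_i|\leq1$, the logarithm of this upper bound is at most $e\kappa_i$. If $|\xi_i|>1$, it is at most $|\xi_i|+\kappa_i\leq2\kappa_i$. Hadamard's inequality $\det S\leq\prod_iS_{ii}$, together with~\eqref{eq:sums} and $7\cdot45e\leq10^3$, now yields
\begin{equation}
0\leq\det S\leq A\,,\qquad\text{with}\quad A=\exp(10^3q^4px)\,.
\end{equation}
Each eigenvalue $\nu\geq0$ of $S$ satisfies $t+(1-t)\nu\geq\nu^{1-t}$. Hence, on $\Gamma$ and for $0<t<1$,
\begin{equation}\label{eq:compress}
\Delta_t\geq(\det S)^{1-t}\geq A^{-t}\det S\,.
\end{equation}

\emph{Step 3: Change of variables.}
For $0<t<1$ the map $T_t$ is injective on $\Gamma$. Indeed, suppose that $\yv=\thv+\hv$ and $\yv'=\thv'+\hv'$ in $\Gamma$ have the same image in the torus. After translating $\yv'$ by a period, we may assume that $\thv+t\hv=\thv'+t\hv'$. Then $\yv'-\thv=t\hv+(1-t)\hv'$ and $\yv-\thv'=(1-t)\hv+t\hv'$. Maximality gives
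\begin{equation}
u(\yv)-\Phi(\hv)\geq u(\yv')-\Phi(\yv'-\thv)\,,\qquad
u(\yv')-\Phi(\hv')\geq u(\yv)-\Phi(\yv-\thv')\,.
\end{equation}
Adding these inequalities, we find
\begin{equation}
\Phi(\hv)+\Phi(\hv')\leq\Phi\big(t\hv+(1-t)\hv'\big)+\Phi\big((1-t)\hv+t\hv'\big)\,.
\end{equation}
Strict convexity forces $\hv=\hv'$, and so $\yv=\yv'$.

We now apply the area formula~\cite{eg} on the torus. For $T_0$, which maps $\Gamma$ onto $E$, it gives
\begin{equation}\label{eq:area0}
\mu(E)\leq\int_\Gamma\det S\,d\mu\,.
\end{equation}
For the injective map $T_t$ it gives $\int_\Gamma f(T_t(\yv))^2\Delta_t\,d\mu=\int_{T_t(\Gamma)}f^2\,d\mu\leq\langle f^2\rangle$. Combining this with~\eqref{eq:compress}, we get
\begin{equation}\label{eq:areat}
\int_\Gamma f(T_t(\yv))^2\det S\,d\mu\leq A^t\langle f^2\rangle\,,\qquad0<t<1\,.
\end{equation}

\emph{Step 4: Extrapolation.}
Set
\begin{equation}
J=\left\lceil\frac{x}{\lambda}\right\rceil,\qquad\tau=\frac{2}{10^3q^4p\lambda}\,,\qquad t_j=\frac{j\tau}{J}\quad(j=1,\dots,J)\,.
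\end{equation}
Let $L_j=\prod_{l\neq j}(1-t_l)/(t_j-t_l)$ be the Lagrange weights that extrapolate from these nodes to $t=1$. Using $J!\geq e(J/e)^J$ and $J-1\leq x/\lambda$, we have
\begin{equation}
\sum_{j=1}^J|L_j|\leq\sum_{j=1}^J\frac{(J/\tau)^{J-1}}{(j-1)!\,(J-j)!}=\left(\frac{2}{\tau}\right)^{J-1}\frac{J^J}{J!}\leq\left(\frac{2e}{\tau}\right)^{x/\lambda}=:\Lambda\,.
\end{equation}
For $\yv\in\Gamma$ let $g(t)=f(T_t(\yv))$. Equations~\eqref{eq:bernstein} and~\eqref{eq:sums} give $|g^{(J)}|\leq(4qsx)^J$. By the Lagrange remainder formula and the choice of $s$,
\begin{equation}
\Big|g(1)-\sum_jL_jg(t_j)\Big|\leq\frac{(4qsx)^J}{J!}\leq e^{-1}(4eqs\lambda)^J=e^{-1-\lambda J}\leq e^{-1-x}\,.
\end{equation}
On the other hand, $|g(1)|=|f(\yv)|\geq e^{-x}$. The Cauchy--Schwarz inequality therefore shows that, for every $\yv\in\Gamma$,
\begin{equation}
(1-e^{-1})^2e^{-2x}\leq\Lambda\sum_j|L_j|\,f(T_{t_j}(\yv))^2\,.
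\end{equation}
Multiply by $\det S$ and integrate over $\Gamma$. From~\eqref{eq:area0}, \eqref{eq:areat} and $0<t_j\leq\tau<1$, we obtain
\begin{equation}
(1-e^{-1})^2e^{-2x}\mu(E)\leq\Lambda^2A^\tau\langle f^2\rangle=\left(10^3e^2q^4p\lambda\right)^{2x/\lambda}\langle f^2\rangle\leq e^{2(\gamma-1)x}\langle f^2\rangle\,.
\end{equation}
Since $(1-e^{-1})^{-2}<3$, this proves~\eqref{eq:lemma}.
\end{proof}

We can now state our main result. By~\eqref{eq:bernstein} it applies to $f=\partial_iC/(qB)$, for which $\langle f^2\rangle\leq\Var_{\thv}[\partial_iC]$.

\begin{proposition}\label{prop:main}
Let $f\in\TC_q$ satisfy $|f|\leq1$, let $k\geq0$ be an integer, and let $0<c<1$. Let $p\geq3$ be an odd integer such that
\begin{equation}\label{eq:pcond}
m\leq2^{p-1}\left(k+\log(1/c)\right).
\end{equation}
Then, for every $\lambda\geq1$ and with $\gamma$ as in~\eqref{eq:params},
\begin{equation}\label{eq:main}
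\Pr\Big(\max_{|\av|\leq k}|D^{\av}f(\thv)|\geq c\Big)\leq3\langle f^2\rangle\left[\frac{(120q^3\lambda e^\lambda)^k}{c}\right]^{2\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
Given $\av$ with $|\av|\leq k$, let $Q$ be the box of vectors $\hv$ with $|h_i|\leq s$ if $i$ occurs in $\av$, and $h_i=0$ otherwise. On $Q$ we have $\Phi\leq k$. Applying~\eqref{eq:videnskii} once for each entry of $\av$ gives
\begin{equation}
|D^{\av}f(\thv)|\leq\left(\frac{4q^2}{s}\right)^{k}\max_{\hv\in Q}|f(\thv+\hv)|\leq\left(\frac{4eq^2}{s}\right)^kf^*(\thv)\leq(120q^3\lambda e^\lambda)^kf^*(\thv)\,.
\end{equation}
The right-hand side does not depend on $\av$. The event in~\eqref{eq:main} thus implies $f^*(\thv)\geq e^{-x}$, where $e^x=(120q^3\lambda e^\lambda)^k/c$. Since $x\geq k+\log(1/c)$, Lemma~\ref{lem:max} applies and gives the claim.
\end{proof}

To compare with~\eqref{eq:union}, fix $q$ and take $p\in\OC(\log m)$ and $\lambda=2\log(10^4q^4p)$. Then $\gamma\leq2$, and the right-hand side of~\eqref{eq:main} is at most $3(\log m)^{\OC(k)}\langle f^2\rangle/c^4$. A smaller $\lambda$ gives a better threshold, which for $m/n\to\infty$ is
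\begin{equation}\label{eq:kstar}
k_*=\frac{n\log b}{2\log\log(m/n)}\,.
\end{equation}

\begin{corollary}\label{cor:main}
Consider a cost of the form~\eqref{eq:cost} with a barren plateau as in~\eqref{eq:bp}. Assume that $q$ is constant, $\log B\in o(n)$, and $m/n\to\infty$. Fix $0<\delta<1$. Then, for all sufficiently large $n$ and every $i$,
\begin{equation}\label{eq:cormain}
\Pr\Big(\max_{|\av|\leq(1-\delta)k_*}|D^{i,\av}C(\thv)|\geq b^{-\delta^3n/8}\Big)\leq b^{-\delta^2n/3}\,.
\end{equation}
If $\log m\in o(n)$, the same bound holds with the maximum also taken over $i$.
\end{corollary}

\begin{proof}
We apply Proposition~\ref{prop:main} with
\begin{equation}
f=\frac{\partial_iC}{qB}\,,\qquad c=\frac{b^{-\delta^3n/8}}{qB}\,,\qquad k=\lfloor(1-\delta)k_*\rfloor\,,\qquad\lambda=\delta\log\log(m/n)\,.
\end{equation}
Here $\lambda\to\infty$ and $\log(1/c)=(\delta^3/8+o(1))\,n\log b$. Condition~\eqref{eq:pcond} holds for an odd $p=\log_2(m/n)+\OC(1)$, and this choice gives $\gamma=1+1/\delta+o(1)$. Moreover,
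\begin{equation}
k\log(120q^3\lambda e^\lambda)=(1+o(1))k\lambda\leq\left(\frac{\delta(1-\delta)}{2}+o(1)\right)n\log b\,.
\end{equation}
Since $\langle f^2\rangle\leq F(n)$, the right-hand side of~\eqref{eq:main} is at most $b^{(\zeta+o(1))n}$, uniformly in $i$, where
\begin{equation}
\zeta=-1+\left(1+\frac1\delta\right)\left(\delta(1-\delta)+\frac{\delta^3}{4}\right)=-\delta^2+\frac{(1+\delta)\delta^2}{4}\leq-\frac{\delta^2}{2}\,.
\end{equation}
This proves~\eqref{eq:cormain}. When $\log m\in o(n)$, a union bound over $i$ changes only the $o(1)$ term.
\end{proof}

One can always increase $m$ by adding parameters on which the cost does not depend. If $m\in\OC(\poly(n))$, we may thus assume that $m\geq n^2$, and then $k_*=(1+o(1))\,n\log b/(2\log\log n)$. Corollary~\ref{cor:main} says that every derivative of order up to $(1-\delta)k_*$ requires exponential precision to resolve, however it is selected. The corollary also covers overparameterized circuits with $m=2^{\OC(n)}$. There it reaches order $\Omega(n/\log n)$ for each $i$, whereas~\eqref{eq:union} can be trivial already at $k=1$.

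Since we control the entire Taylor polynomial, we also control the cost in a neighborhood of $\thv$.

\begin{corollary}\label{cor:ball}
Consider a cost of the form~\eqref{eq:cost} with a barren plateau, with $q$ constant and $m,B\in\OC(\poly(n))$. There is an integer $k\in\Theta(n/\log\log n)$ such that, for large $n$ and with probability at least $1-b^{-n/12}$ over $\thv$,
\begin{equation}\label{eq:ball}
\sup_{\|\hv\|_1\leq k/(e^2q)}|C(\thv+\hv)-C(\thv)|\leq e^{-k/2}\,.
\end{equation}
On the same event, for each fixed $\eta>0$, the supremum over $\|\hv\|_1\leq n/(\log n)^\eta$ is at most $2^{-\Omega(n)}$.
\end{corollary}

\begin{proof}
Assume that $m\geq n^2$ and let $k=\lfloor k_*/2\rfloor$. By Corollary~\ref{cor:main} with $\delta=1/2$, with the stated probability all derivatives of $C$ at $\thv$ of orders $1$ through $k$ have magnitude at most $b^{-n/64}$. Expand $C(\thv+t\hv)$ to order $k-1$ in $t$ and bound the remainder by~\eqref{eq:bernstein}. For all $\hv$ this gives
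\begin{equation}
|C(\thv+\hv)-C(\thv)|\leq b^{-n/64}e^{\|\hv\|_1}+B\left(\frac{eq\|\hv\|_1}{k}\right)^k.
\end{equation}
On both balls $\|\hv\|_1\in o(n)$, so the first term is $2^{-\Omega(n)}$. The second term is at most $Be^{-k}$ on the first ball, and at most $Be^{-(\eta-o(1))k\log\log n}=2^{-\Omega(n)}$ on the second.
\end{proof}

In particular, by periodicity, selecting any $k/(\pi e^2q)$ of the angles and resetting them to their best possible values changes the cost by at most $e^{-k/2}$.

\section{Optimality of the order}

We now show that the double logarithm cannot be removed. The example has $N=q=B=1$, so it lies within the setting of Ref.~\cite{cc}.

\begin{proposition}\label{prop:example}
Let $1\leq w<n$ be integers and $K=\lceil(n-1)/w\rceil$. There is an $n$-qubit cost with $N=q=B=1$, at most $1+K2^{2^w}$ parameters, and gates acting on at most $w+1$ qubits, such that $\Var_{\thv}[\partial_iC]=2^{-n}$ for all $i$, and such that at every point $\thv$:
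\begin{enumerate}
\item[(i)] some partial derivative of order $K$ or $K+1$ has magnitude at least $2^{-1/2}(2/\pi)^K$;
\item[(ii)] there is a vector $\hv$ with $\|\hv\|_1\leq\pi(K+1)$ and $C(\thv+\hv)=-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Single out a qubit labeled $0$, and divide the others into $K$ nonempty blocks of sizes $w_a\leq w$. For each block $a$ and each function $\chi:\{0,1\}^{w_a}\to\{\pm1\}$, include one gate with angle $\theta_{a,\chi}$ and generator
\begin{equation}\label{eq:gens}
\sigma_{a,\chi}=Z_0\otimes\sum_{z}\chi(z)\,|z\rangle\langle z|_a\,.
\end{equation}
Include one more gate with angle $\theta_0$ and generator $Z_0$. The input is $|+\rangle^{\otimes n}$ and the observable is $X_0$. When the blocks are in basis states $z_1,\dots,z_K$, qubit $0$ is rotated by the angle $\theta_0+\sum_a\varphi_a(z_a)$, where $\varphi_a(z)=\sum_\chi\theta_{a,\chi}\chi(z)$. Therefore
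\begin{equation}\label{eq:G}
C=\operatorname{Re}G\,,\qquad G=e^{\mathrm{i}\theta_0}\prod_{a=1}^KG_a\,,\qquad G_a=2^{-w_a}\sum_ze^{\mathrm{i}\varphi_a(z)}\,.
\end{equation}
The functions $\chi$ separate the strings $z$, and $G$ and its conjugate have opposite frequencies in $\theta_0$. Hence $C$ consists of $2^n$ distinct Fourier modes, each with coefficient $2^{-n}$ and with all frequencies equal to $\pm1$. Parseval's identity gives $\Var_{\thv}[\partial_iC]=2^{-n}$.

For (i), take a real $\beta$ and let $\chi(z)$ be the sign of $\cos(\varphi_a(z)-\beta)$, with ties broken arbitrarily. Then
\begin{equation}
|\partial_{a,\chi}G_a|=2^{-w_a}\Big|\sum_z\chi(z)e^{\mathrm{i}(\varphi_a(z)-\beta)}\Big|\geq2^{-w_a}\sum_z|\cos(\varphi_a(z)-\beta)|\,.
\end{equation}
The right-hand side has average $2/\pi$ over $\beta$. Each block thus has a parameter with $|\partial_{a,\chi}G_a|\geq2/\pi$. Letting $\av$ list one such parameter per block, we have $|D^{\av}G|\geq(2/\pi)^K$. Claim (i) follows because $D^{\av}C=\operatorname{Re}D^{\av}G$ and $\partial_0D^{\av}C=-\operatorname{Im}D^{\av}G$.

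For (ii), choose $v_a(z)\in[-1,1]$ with $\varphi_a(z)+\pi v_a(z)\in2\pi\mathbb{Z}$. The functions $\chi$ are the vertices of the cube containing $v_a$, so $v_a=\sum_\chi r_\chi\chi$ for some probability vector $(r_\chi)$. The shift $h_{a,\chi}=\pi r_\chi$ has one-norm $\pi$ and makes $G_a=1$. We do this in each block, and we move $\theta_0$ by at most $\pi$ to make $e^{\mathrm{i}\theta_0}=-1$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $m/n\to\infty$ and $\log\log m\in o(n)$. There are costs with $m$ parameters that satisfy the hypotheses of Corollary~\ref{cor:main} with $b=2$ and have the following property. At every point, some partial derivative of order $(2+o(1))k_*$ has magnitude $2^{-o(n)}$, and a global minimum of value $-1$ lies within one-norm distance $(2\pi+o(1))k_*$.
\end{corollary}

\begin{proof}
Take $w=\lfloor\log_2\log_2(m/n)\rfloor$ in Proposition~\ref{prop:example}. The circuit has at most $1+(n-1)m/n\leq m$ parameters, and we add idle ones to reach $m$. Since $w\to\infty$ and $w\in o(n)$, we have $K=(1+o(1))n/w=(2+o(1))k_*$ and $K\in o(n)$.
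\end{proof}

For $m=n^2$ the gates act on $\OC(\log\log n)$ qubits, so the circuit can be implemented efficiently. Its cost is exponentially close to zero at a typical point. Hence both the order in Corollary~\ref{cor:main} and the radius in~\eqref{eq:ball} have the best possible scaling.

\section{Discussion}

We have determined, up to a factor of two, the order through which a barren plateau makes all partial derivatives at a random point exponentially small. For circuits of polynomial size this order is $\Theta(n/\log\log n)$. It should be compared with the order $\OC(\log n)$ treated in Ref.~\cite{cc}, and with the order $n/\log n$ obtained from second moments and a union bound. Below the threshold no rule for selecting a derivative can find a large one, regardless of the classical computation it uses. We assume uniformly random angles and a cost bounded by $2^{o(n)}$, and we allow any cause for the plateau.

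Our proof adapts ideas from several sources. Estimating a measure through the Jacobian on a set of maximizers is the Alexandrov--Bakelman--Pucci method~\cite{cabre}. The injectivity of $T_t$ and the determinant inequality in~\eqref{eq:compress} are the mechanism behind McCann's displacement interpolation~\cite{mccann}, here with a non-quadratic convex cost as in Ref.~\cite{gangbo}. Integral bounds for sup-convolutions such as $\log f^*$ appear in Ref.~\cite{bgl}. Reducing a high-dimensional polynomial estimate to extrapolation along segments is familiar from Refs.~\cite{cw,nsv}. The new elements are the combination of these tools and the bound on $\det S$, which depends on the dimension only through $p$.

Two questions remain open. The first is the leading constant, since our results place the worst-case threshold between $k_*$ and $2k_*$. The second concerns the size of the derivatives beyond the threshold. For $q=1$ our example makes them $2^{-o(n)}$, which is still too small to measure efficiently. Applying every gate twice gives a barren plateau with $q=2$ in which the derivative in Proposition~\ref{prop:example} is multiplied by at least $2^K$, and so is bounded below by a constant. For $q=1$ and circuits of polynomial size, we do not know whether inverse-polynomial derivatives can be typical at order $o(n)$.

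\appendix

\section{Discrete initializations}

The proof of~\eqref{eq:cc} in Ref.~\cite{cc} uses only the first two moments of $\partial_iC$ and the invariance of the distribution of $\thv$ under shifts by $\pi/2$. It therefore also applies when $\thv$ is uniform on the grid $\{0,\pi/2,\pi,3\pi/2\}^m$. Here we show that on this grid the threshold given by the union bound~\eqref{eq:union} is attained. The construction is based on syndrome decoding for the Hamming code.

\begin{proposition}\label{prop:grid}
In the circuit of Proposition~\ref{prop:example}, keep only $\theta_0$ and the gates~\eqref{eq:gens} with $\chi_v(z)=(-1)^{v\cdot z}$, $v\in\{0,1\}^{w_a}$, so that at most $1+K2^w$ parameters remain. For $\thv$ uniform on the grid, every $\partial_iC$ has mean zero and variance $2^{-n}$. Moreover, at every grid point some partial derivative of order $K$ or $K+1$ equals $\pm1$.
\end{proposition}

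\begin{proof}
The functions $\chi_v$ separate the strings $z$, so $C$ again consists of $2^n$ distinct modes with coefficients $2^{-n}$ and frequencies $\pm1$. On the grid these modes have mean zero and are orthonormal, which proves the first claim.

Now write $\theta_{a,v}=j_v\pi/2$ with $j_v$ an integer. Since $e^{\mathrm{i}\theta_{a,v}\chi_v(z)}=(\mathrm{i}\chi_v(z))^{j_v}$, the function $e^{\mathrm{i}\varphi_a(z)}$ is a fixed power of $\mathrm{i}$ times $\chi_{v_a}(z)$, where $v_a=\sum_vj_vv$ modulo $2$. Differentiating with respect to $\theta_{a,v_a}$ multiplies it by $\mathrm{i}\chi_{v_a}(z)$, and so turns $G_a$ into a power of $\mathrm{i}$. Doing this in every block gives $D^{\av}G\in\{\pm1,\pm\mathrm{i}\}$. One of $D^{\av}C$ and $\partial_0D^{\av}C$ is then $\pm1$.
\end{proof}

Let $m/n\to\infty$ with $\log m\in o(n)$, and take $w=\lfloor\log_2(m/n)\rfloor$. The circuit then has at most $m$ parameters, and a derivative of magnitude one appears at order $(1+o(1))\,n/\log_2(m/n)$. The improvement from $\log(m/n)$ to $\log\log(m/n)$ in Corollary~\ref{cor:main} thus relies on the angles being drawn from the whole circle.

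\end{document}
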